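\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Run}{\textsc{Run}}

\title{Solving Decentralized Finite-Sum Minimax Problems\\ in Less Than One Pass}
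\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some decentralized methods for finite-sum nonconvex-strongly-concave problems never compute a full gradient, and their guarantees involve the gradient noise only at the initial point. We ask how much of the data an algorithm can leave unread under these assumptions. For $K$ workers with $n$ samples each and condition number $\kappa$, the number of samples that must be read is $\Theta(\min\{Kn,M\})$, where
\[
M=\min\{n,\kappa\}\,\frac{\kappa^2L^2\Delta^2}{\epsilon^4}+\frac{\sigma_x^2+\kappa^2\sigma_y^2+\kappa^2L^2D^2}{\epsilon^2}.
\]
Here $L$ is the smoothness constant, and $\Delta$, $D$, $\sigma_x^2$, $\sigma_y^2$ are the initial primal gap, dual distance and gradient variances. A first-order method attains this bound with $O(M)$ gradient evaluations, and the lower bound holds for all randomized algorithms. Neither bound has a logarithmic factor. The factor $\min\{n,\kappa\}$ arises because concavity is assumed for each worker and not for each sample. As a consequence, the best bound of the form $O(\sqrt{Kn}\,\kappa^a\epsilon^{-2})$ has $a=3/2$, whereas $a=1$ is possible when an additive $Kn$ is allowed.
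\end{abstract}

\section{Introduction}
We study the minimax problem
\begin{equation}\label{loss}
\min_{\x\in\mathbb{R}^d}\max_{\y\in\mathbb{R}^{d'}}F(\x,\y)\triangleq\frac1K\sum_{k=1}^Kf^{(k)}(\x,\y),\qquad f^{(k)}\triangleq\frac1n\sum_{i=1}^nf_i^{(k)},
\end{equation}
in which $N=Kn$ samples are split among the $K$ workers of a network. Every sample loss $f_i^{(k)}$ is $L$-smooth, every local objective $f^{(k)}$ is $\mu$-strongly concave in $\y$, and $\kappa=L/\mu$. No convexity in $\x$ is assumed. The goal is an $\epsilon$-stationary point of $\Phi(\x)=\max_\y F(\x,\y)$. AUC maximization \cite{ying} and multi-agent policy evaluation \cite{gtsrvr} are two sources of such problems. We write $\Delta$ for a bound on the initial gap of $\Phi$, and $T=L\Delta/\epsilon^2$.

Most variance-reduced methods for Eq.~(\ref{loss}) start with a full gradient, so their sample complexity contains an additive $N$ \cite{sreda,gtsrvr,dream}. The recent near-optimal single-machine methods \cite{zhou,peng} have this term too. Gao \cite{gao} proposed DSGDA, which avoids full gradients by using the ZeroSARAH estimator \cite{zerosarah}. Its stated complexity on each worker is $O(\sqrt n\kappa^3T/(1-\lambda)^2)$, where $1-\lambda$ is the spectral gap. The additive term is replaced by terms that depend on the sample gradients at the initial point.

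Removing an additive $N$ improves the order of a bound only when the rest of the bound is smaller than $N$. In that case the algorithm stops before it has seen all the data. This leads to our question: \emph{when can Eq.~(\ref{loss}) be solved in less than one pass, and at what cost?} Rates for the stochastic setting do not answer it, since they require a variance bound on the whole space.

We determine the answer up to universal constants. Let $\sigma_x^2,\sigma_y^2$ bound the variances of the two partial gradients at the initial point, and let $D$ bound the initial dual distance. Define
\begin{equation}\label{eq:M}
\chi=\min\{n,\kappa\},\qquad M=\chi\kappa^2T^2+\frac{\sigma_x^2+\kappa^2\sigma_y^2+\kappa^2L^2D^2}{\epsilon^2}.
\end{equation}
Our contributions are the following; Table~\ref{tab} compares them with earlier results.
\begin{itemize}
\item We give a method that uses $O(M)$ gradient evaluations in the whole network, however large $N$ is. When $n\le\kappa$, it estimates the dual gradient by sampling entire workers, because the concavity of a local objective controls a variance that smoothness alone does not.
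\item We prove that every randomized algorithm must read $\Omega(\min\{N,M\})$ samples, even with free communication and unlimited computation. The term $\chi\kappa^2T^2$ is necessary even if all sample gradients agree at the initial point and the initial dual variable is exact. Thus the complexity depends on how the samples are split among workers, and not only on their number.
\item We show that removing the additive $N$ has a price. Without it, the best exponent of $\kappa$ in a bound $O(\sqrt N\kappa^aT)$ is exactly $3/2$. This improves the exponent $3$ of \cite{gao}, and it exceeds the exponent $1$ that \cite{zhou,peng} obtain with the additive term.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cc}
\toprule
Methods & Total Sample Complexity & Communication Rounds\\
\hline
DSGDA \cite{gao} & $O\big(K\sqrt n\,\kappa^3T/(1-\lambda)^2\big)$ & $O\big(\kappa^3T/(1-\lambda)^2\big)$\\
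DREAM \cite{dream} & $O(N+\sqrt N\kappa^2T)$ & $\tilde O(\kappa^2T/\sqrt{1-\lambda})$\\
\cite{zhou,peng} & $\tilde O(N+\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}T)$ & single machine\\
\hline
Theorem~\ref{thm:upper} & $O(\min\{\chi\kappa^2T^2,\sqrt{\chi N}\kappa T\})$ & $\tilde O(\kappa T/\sqrt{1-\lambda})$\\
Theorem~\ref{thm:lower} & $\Omega(\min\{\chi\kappa^2T^2,N\})$ & unrestricted\\
\bottomrule
\end{tabular}
\caption{Bounds for Eq.~(\ref{loss}), with $\chi=\min\{n,\kappa\}$. Terms that involve the initial sample gradients or the initial dual distance are omitted.}
\label{tab}
\end{table}

\section{Related Work}
\subsection{Minimax Optimization}
For finite sums, SREDA \cite{sreda} has complexity $\tilde O(N+\sqrt N\kappa^2T)$ when $N\ge\kappa^2$, and \cite{zhang21} gave an accelerated method and a lower bound. Zhou \cite{zhou} and Peng, Tang and Jia \cite{peng} showed that the rate in the third row of Table~\ref{tab} is optimal up to logarithms under mean-squared smoothness. Their classes put no bound on the initial variance, and their $\Omega(N)$ term comes from hiding the answer in one sample. These results therefore do not say when less than one pass suffices.

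In the stochastic setting with a global variance bound $\sigma^2$ and mean-squared smoothness, Zhang, Wu and Yang \cite{zwy} proved an $\Omega(\kappa^{3/2}T\sigma/\epsilon)$ lower bound for zero-respecting algorithms at small $\epsilon$. Within its stated parameter range this is at most of order $\kappa^2T^2$. Our hard instance uses their device of a quadratic coupling that stretches the dual variable relative to the primal one. For minimization, ZeroSARAH \cite{zerosarah} avoids full gradients. Fazla et al.\ \cite{fazla} showed that a variance growing with the distance from the initial point leads to an $\epsilon^{-4}$ complexity under mean-squared smoothness. The same mechanism explains the power of $\epsilon$ in Eq.~(\ref{eq:M}). Our subject is the factor $\min\{n,\kappa\}\kappa^2$, which has no counterpart in minimization.

\subsection{Decentralized Optimization}
DM-HSGD \cite{dmhsgd} treats the decentralized stochastic problem under a global variance bound. GT-SRVR \cite{gtsrvr} and DREAM \cite{dream} treat finite sums with occasional full gradients, and their variants that avoid full gradients again need a global variance bound. The closest work to ours is \cite{gao}, whose assumptions and accuracy criterion we adopt. Strong concavity of each local objective is assumed in both \cite{gao} and \cite{dream}. We are not aware of an earlier result showing that it changes the optimal sample complexity by a factor depending on $n$.

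\section{Anchored Stochastic Gradient Descent Ascent Method}
\subsection{Problem Setup}
Workers $k$ and $l$ can communicate when the entry $w_{kl}$ of a matrix $W$ is positive.
\begin{assumption}\label{as:graph}
The matrix $W$ is nonnegative, symmetric and doubly stochastic, and $\lambda=\|W-\frac1K\mathbf{1}\mathbf{1}^\top\|_2<1$.
\end{assumption}
In one round, each worker sends a vector of dimension $O(d+d')$ to its neighbors. The workers share a random seed and keep identical iterates. As in \cite{scaman}, they form network sums exactly along a fixed breadth-first spanning tree.

We write $\z=(\x,\y)$ and number the sample losses $f_1,\dots,f_N$. All random samples are independent and uniform on $\{1,\dots,N\}$, and each is evaluated by its owner. The \emph{sample complexity} is the total number of evaluations of the $\nabla f_i$. A sample is \emph{read} if it is accessed at least once. In the algorithms and proofs, we divide the losses by $L$, so that $L=1$ and $\mu=1/\kappa$. This rescaling preserves $\kappa$, $T$ and $M$.

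\subsection{Method}
The basic routine, Algorithm~\ref{alg:run}, is smoothed gradient descent ascent \cite{smoothed,yang22} with a recursive gradient estimator \cite{sarah,spider}. It acts on a \emph{state} $(\z,\bc,\bv)$, where $\bc$ is a proximal center and $\bv$ estimates $\nabla_\x F(\z)$. Each call also receives a new estimate $\bu$ of $\nabla_\y F(\z)$.

\begin{algorithm}[h]
\caption{$\Run((\z,\bc,\bv),\bu,S,\beta)$}\label{alg:run}
\begin{algorithmic}[1]
\REQUIRE $(\z^0,\bc^0,\bv^0,\bu^0)=(\z,\bc,\bv,\bu)$, $\eta=2^{-12}$, $b=\min\{S,\lceil\sqrt N\rceil\}$.
\FOR{$t=0,\dots,S-1$}
\IF{$b$ does not divide $t$}
\STATE Draw $b$ samples $i$ and set $(\bv^t,\bu^t)=(\bv^{t-1},\bu^{t-1})+\frac1b\sum_i\big(\nabla f_i(\z^t)-\nabla f_i(\z^{t-1})\big)$
\ELSIF{$t>0$}
\STATE $(\bv^t,\bu^t)=(\bv^0,\bu^0)+\nabla F(\z^t)-\nabla F(\z^0)$
\ENDIF
\STATE $\x^{t+1}=\x^t-\eta\big(\bv^t+3(\x^t-\bc^t)\big)$,\quad $\y^{t+1}=\y^t+\eta\bu^t$,\quad $\bc^{t+1}=\bc^t+\beta(\x^t-\bc^t)$
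\ENDFOR
\RETURN $(\z^t,\bc^t,\bv^t)$ for a uniformly random $t\in\{0,\dots,S-1\}$
\end{algorithmic}
\end{algorithm}

The dual estimates are built from blocks. A \emph{block} $\mathcal B$ is the entire dataset of a uniformly random worker if $n\le\kappa$, and a list of $\lceil\kappa\rceil$ random samples if $n>\kappa$. It has at most $2\chi$ samples, and $f_{\mathcal B}$ denotes its average loss. Given an anchor point $\z_a$ and an estimate $\bu_a$ of $\nabla_\y F(\z_a)$, the estimator of level $j$ is
\begin{equation}\label{eq:U}
U_j(\z)=\bu_a+\frac1{B_j}\sum_{l=1}^{B_j}\big(\nabla_\y f_{\mathcal B_l}(\z)-\nabla_\y f_{\mathcal B_l}(\z_a)\big),\qquad B_j=\big\lceil C_1(2^{-j}\kappa^2T^2+\kappa)\big\rceil.
\end{equation}
The blocks are drawn independently at each use, and $C_1$ is a universal constant fixed in the appendix. Algorithm~\ref{alg:main} is the complete method. Whenever one of its estimates would use more than $N$ samples, the exact gradient is used instead.

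\begin{algorithm}[h]
\caption{Anchored stochastic gradient descent ascent}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\y=\y_0$, $J_0=\lceil\log_2(1+\kappa^2D^2/\epsilon^2)\rceil$, $J=\lceil\log_2\kappa^2\rceil$, $\beta_*=2^{-23}/\kappa$.
\FOR{$j=J_0,\dots,0$}
\STATE $\bu\leftarrow$ the mean of $\nabla_\y f_i(\x_0,\y)$ over $\lceil C_1(2^{-j}M+\kappa^2)\rceil$ samples
\STATE $\y\leftarrow$ the dual output of $\Run(((\x_0,\y),\x_0,\mathbf 0),\bu,\lceil C_1\kappa\rceil,0)$ on the losses $(\x,\y)\mapsto f_i(\x_0,\y)$
\ENDFOR
\STATE $\z_a=(\x_0,\y)$;\quad $(\bv_a,\bu_a)=$ the mean of $\nabla f_i(\z_a)$ over $\lceil C_1M\rceil$ samples
\STATE $(\z,\bc,\bv)\leftarrow(\z_a,\x_0,\bv_a)$
\FOR{$\beta=0$ and then $\beta=\beta_*$}
\STATE Long run: $(\z,\bc,\bv)\leftarrow\Run((\z,\bc,\bv),U_0(\z),\lceil\kappa T\rceil,\beta)$
\STATE Refinement: for $j=J,\dots,0$, set $(\z,\bc,\bv)\leftarrow\Run((\z,\bc,\bv),U_j(\z),\lceil C_1\kappa\rceil,0)$
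\ENDFOR
\RETURN $\z$
\end{algorithmic}
\end{algorithm}

The sequence of initialization, proximal iterations and final refinement also appears in \cite{zhou,peng}, where it is driven by full gradients. Two further choices give the optimal cost without them. One is the block estimator. The other is that $\bv$ is never estimated afresh after the anchor. Its error is of order $\epsilon$, far above the accuracy $\epsilon/\kappa$ required of the dual gradient, but an error that is carried along merely shifts the proximal center.

\section{Theoretical Analysis}
\subsection{Convergence Rate and Lower Bound}
Let $\y^*(\x)=\arg\max_\y F(\x,\y)$ and $\Phi_*=\inf\Phi$. The first two assumptions below are those of \cite{gao}. The third names the initial quantities on which the bounds depend.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i^{(k)}$ is $L$-Lipschitz in $(\x,\y)$.
\end{assumption}
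\begin{assumption}[Strong concavity]\label{as:concave}
For every $k$ and $\x$, the function $f^{(k)}(\x,\cdot)$ is $\mu$-strongly concave.
\end{assumption}
\begin{assumption}[Initial point]\label{as:init}
At $\z_0=(\x_0,\y_0)$ we have $\Phi(\x_0)-\Phi_*\le\Delta$, $\|\y_0-\y^*(\x_0)\|\le D$, and
\[
\frac1N\sum_{i=1}^N\|\nabla_\x f_i(\z_0)-\nabla_\x F(\z_0)\|^2\le\sigma_x^2,\qquad
\frac1N\sum_{i=1}^N\|\nabla_\y f_i(\z_0)-\nabla_\y F(\z_0)\|^2\le\sigma_y^2.
\]
\end{assumption}
These variances are at most the uncentered second moments used in \cite{gao}. Algorithms may know all the parameters in the assumptions.

\begin{theorem}\label{thm:upper}
Given Assumptions~\ref{as:graph}--\ref{as:init}, suppose $T\ge\log_2(2\kappa)$, and let $\Lambda=\log_2(2\kappa(1+LD/\epsilon))$. Algorithm~\ref{alg:main}, run with a small universal multiple of $\epsilon$, returns $(\x,\y)$ such that
\begin{equation}\label{eq:goal}
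\E\big[\|\nabla\Phi(\x)\|^2+L^2\|\y-\y^*(\x)\|^2\big]\le\epsilon^2.
\end{equation}
Its sample complexity is
\begin{equation}\label{eq:cost}
O\Big(\min\big\{M,\ \sqrt{NM},\ N\Lambda+\sqrt N\kappa(T+\Lambda)\big\}\Big),
\end{equation}
of which each worker performs a $1/K$ share in expectation. It uses $O(\kappa(T+\Lambda)\log(2K)/\sqrt{1-\lambda})$ communication rounds.
\end{theorem}

For the lower bound, reading sample $i$ reveals the whole function $f_i$. The algorithm may be randomized and adaptive, and nothing else is charged.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge8$, $N\ge512$ and $T\ge10^6$. Suppose an algorithm reads at most $Q$ samples and returns $\x$ with $\E\|\nabla\Phi(\x)\|^2\le\epsilon^2$ on every instance with $d,d'\le\kappa+1$ that satisfies Assumptions~\ref{as:smooth}--\ref{as:init}. Then, for all $\sigma_x,\sigma_y,D\ge0$,
\[
Q=\Omega\big(\min\{N,\chi\kappa^2T^2\}\big).
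\]
If also $LD\ge240\epsilon$, then $Q=\Omega(\min\{N,M\})$.
\end{theorem}
Some condition on $D$ is needed for the $\sigma_y$ term, since $D=0$ tells the algorithm that $\nabla_\y F(\z_0)=0$.

\begin{corollary}\label{cor:tight}
Let $\kappa\ge8$, $N\ge512$ and $T\ge\max\{10^6,\log_2(2\kappa)\}$. Suppose that $LD\ge240\epsilon$ or that $\sigma_x=\sigma_y=D=0$. Then the optimal number of samples read is $\Theta(\min\{N,M\})$. The optimal sample complexity is $\Theta(M)$ when $N\ge M$, and it lies between $\Omega(N)$ and $O(N\Lambda)$ when $\kappa^2T^2\le N\le M$.
\end{corollary}
\begin{proof}
Combine the two theorems. No algorithm reads more than $N$ samples, and the last term of Eq.~(\ref{eq:cost}) is $O(N\Lambda)$ when $\sqrt N\ge\kappa T$.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $\sigma_x=\sigma_y=D=0$. A sample complexity $O(\sqrt N\kappa^aT)$, uniform over the parameter range of Corollary~\ref{cor:tight}, is achievable if and only if $a\ge3/2$.
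\end{corollary}
\begin{proof}
We have $\sqrt{NM}\le\sqrt N\kappa^{3/2}T$. Conversely, take $K=1$ and $n=\lceil\kappa^3T^2\rceil$. Theorem~\ref{thm:lower} forces $\kappa^3T^2=O(\kappa^{a+3/2}T^2)$ as $\kappa\to\infty$.
\end{proof}

\begin{remark}
The bound of \cite{gao} is below one pass only if $n\gtrsim\kappa^6T^2$, and it is then at least of order $\kappa^6T^2$ on each worker. Apart from the initial terms, Theorem~\ref{thm:upper} needs $O(\kappa^3T^2)$ evaluations in the whole network. For $n\le\kappa$, the fraction of the data that must be read is of order $\min\{1,\kappa^2T^2/K\}$, which does not depend on $n$.
\end{remark}

\begin{remark}
If every sample loss is $\mu$-strongly concave, as in AUC maximization \cite{ying}, each sample can be treated as a worker. Both sample bounds then hold with $\chi=1$, and the threshold in Corollary~\ref{cor:exp} becomes $a\ge1$. If only $F$ is strongly concave, the data can be treated as one worker, and they hold with $\chi=\min\{N,\kappa\}$.
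\end{remark}

\begin{remark}\label{rem:moreau}
When $\sigma_x=\sigma_y=D=0$, an $\epsilon$-stationary point of the Moreau envelope of $\Phi$, with parameter $1/(3L)$, can be found with $O(\kappa^2T^2)$ evaluations; see the end of Appendix~\ref{app:upper}. For $n\ge\kappa$ and $N\ge\kappa^3T^2$, stationarity of $\Phi$ itself therefore costs $\Omega(\kappa)$ times more. With full gradients or a global variance bound, the final conversion costs only a lower-order term in $\epsilon$ \cite{yang22,zhou}.
\end{remark}

\subsection{Proof Sketch}
Take $L=1$ and $\sigma_x=\sigma_y=D=0$. The primal variable may have to travel a distance $R=\Delta/\epsilon$. At the destination, the dual gradient is needed to accuracy $\epsilon/\kappa$, since its error enters $\nabla\Phi$ multiplied by $\kappa$.

The Lipschitz constant of $\y^*$ would allow the dual variable to travel $\kappa R$. Lemma~\ref{lem:block} gives more: the dual part of a nearly stationary point is $O(R^2)$-optimal for the \emph{initial} function $F(\x_0,\cdot)$. It has therefore moved only $O(\sqrt\kappa R)$, and the dual gradient of a sample has variance $O(\kappa R^2)$. By concavity, the dual gradient of a worker has variance only $O(R^2)$. Hence a block of $O(\chi)$ samples has variance $O(R^2)$, and $O(\kappa^2R^2/\epsilon^2)=O(\kappa^2T^2)$ blocks suffice.

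The hard instance makes each of these estimates tight. One dual coordinate travels a distance of order $\sqrt\chi R$, and every sample couples it to another dual coordinate with a random sign. The samples form groups of size about $\chi$, in which the signs nearly cancel. A group is then made concave by a constant amount of curvature in its second coordinate. We spread the groups over about $\kappa$ such coordinates, so that $F$ has curvature $O(\mu)$ in each. A stationary point reveals, for most of these coordinates, the sign of a bias of order $\delta=1/(\sqrt\kappa T)$ among the groups. Learning one sign costs $\chi/\delta^2$ reads, which gives $\kappa\chi/\delta^2=\chi\kappa^2T^2$ in total.

\section{Conclusion}
We determined how many samples must be read to solve a decentralized finite-sum nonconvex-strongly-concave problem when the noise is controlled only at the initial point. The same quantity is the optimal number of gradient evaluations whenever it is below one pass. We have not determined the optimal number of gradient evaluations for $N<\kappa^2T^2$ under our assumptions, and we do not claim that the communication bound is optimal. The results are theoretical: the method uses exact network sums and known parameters, and its constants are not tuned for practice.

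\begin{thebibliography}{99}\small
\bibitem{bb} S.~Ben-David and E.~Blais. A tight composition theorem for the randomized query complexity of partial functions. In \emph{FOCS}, 2020.
\bibitem{dream} L.~Chen, H.~Ye, and L.~Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. In \emph{AISTATS}, 2024.
\bibitem{cfm} F.~R.~K. Chung, V.~Faber, and T.~A. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.}, 1994.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{fazla} A.~Fazla, E.~C. Kaya, A.~Upadhyay, and A.~Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.
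\bibitem{gao} H.~Gao. Decentralized stochastic gradient descent ascent for finite-sum minimax problems. arXiv:2212.02724, 2022.
\bibitem{zerosarah} Z.~Li, S.~Hanzely, and P.~Richt\'arik. ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation. arXiv:2103.01447, 2021.
\bibitem{lin} T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In \emph{ICML}, 2020.
\bibitem{sreda} L.~Luo, H.~Ye, Z.~Huang, and T.~Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. In \emph{NeurIPS}, 2020.
\bibitem{sarah} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026.
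\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017.
\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{dmhsgd} W.~Xian, F.~Huang, Y.~Zhang, and H.~Huang. A faster decentralized algorithm for nonconvex minimax problems. In \emph{NeurIPS}, 2021.
\bibitem{yang22} J.~Yang, A.~Orvieto, A.~Lucchi, and N.~He. Faster single-loop algorithms for minimax optimization without strong concavity. In \emph{AISTATS}, 2022.
\bibitem{ying} Y.~Ying, L.~Wen, and S.~Lyu. Stochastic online AUC maximization. In \emph{NeurIPS}, 2016.
\bibitem{smoothed} J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. In \emph{NeurIPS}, 2020.
\bibitem{zwy} S.~Zhang, Q.~Wu, and J.~Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
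\bibitem{zhang21} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash, and N.~He. The complexity of nonconvex-strongly-concave minimax optimization. In \emph{UAI}, 2021.
\bibitem{gtsrvr} X.~Zhang, Z.~Liu, J.~Liu, Z.~Zhu, and S.~Lu. Taming communication and sample complexities in decentralized policy evaluation for cooperative multi-agent reinforcement learning. In \emph{NeurIPS}, 2021.
\bibitem{zhou} Q.~Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.
\end{thebibliography}

\appendix
\section{Supplementary Materials}
Throughout, $L=1$, so $\mu=1/\kappa$ and $\Delta=T\epsilon^2$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We use the standard identity $\nabla\Phi(\x)=\nabla_\x F(\x,\y^*(\x))$ \cite{lin} and write $\y_0^*=\y^*(\x_0)$.

\subsection{Upper Bound}\label{app:upper}
Define
\[
G(\z,\bc)=F(\z)+\tfrac32\|\x-\bc\|^2,\qquad \Psi(\y,\bc)=\min_\x G(\z,\bc),\qquad P(\bc)=\min_\x\big\{\Phi(\x)+\tfrac32\|\x-\bc\|^2\big\}.
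\]
The function $G(\cdot,\bc)$ is $2$-strongly convex in $\x$ and $\mu$-strongly concave in $\y$. It has a unique saddle point $\hat\z(\bc)=(\hat\x(\bc),\hat\y(\bc))$, and $P(\bc)=\max_\y\Psi(\y,\bc)$. We use the potential of \cite{smoothed}, in the form
\[
\cE=(G-\Psi)+(P-\Psi)\ge0,\qquad V=\cE+P-\Phi_*\ge0.
\]
Note that $\cE(\hat\z(\bc),\bc)=0$. Let $\bg=(\nabla_\x G,-\nabla_\y G)$.

\begin{lemma}\label{lem:pot}
The map $\hat\x$ is $\frac32$-Lipschitz, $\nabla P(\bc)=3(\bc-\hat\x(\bc))$, and $\cE$ and $V$ are $64$-smooth in $(\z,\bc)$. Moreover,
\[
\|\x-\hat\x(\bc)\|^2\le2\cE,\qquad \cE\le\kappa\|\bg\|^2,\qquad \langle\nabla_\z\cE,\bg\rangle\ge\tfrac12\|\bg\|^2,\qquad \|\nabla_\z\cE\|\le2\|\bg\|.
\]
\end{lemma}
\begin{proof}
The function $\Phi+\frac12\|\cdot\|^2$ is a maximum of convex functions, so the objective that defines $P$ is $2$-strongly convex. This gives the claims on $\hat\x$ and $\nabla P$, and shows that $P$ is $8$-smooth. Let $\x'=\arg\min_\x G(\x,\y,\bc)$. By strong convexity, $\x'$ is $\frac12$-Lipschitz in $\y$ and $\frac32$-Lipschitz in $\bc$. Thus $(\y,\bc)\mapsto(\x',\y,\bc)$ is $2$-Lipschitz. Since $G$ is $7$-smooth and $\nabla\Psi=\nabla_{(\y,\bc)}G(\x',\y,\bc)$, the function $\Psi$ is $14$-smooth. The smoothness of $\cE$ and $V$ follows.

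Strong convexity gives $G-\Psi\ge\|\x-\x'\|^2$ and $P-\Psi\ge G(\hat\x(\bc),\y,\bc)-\Psi\ge\|\hat\x(\bc)-\x'\|^2$. These imply the first inequality.

Put $p=\|\nabla_\x G\|$ and $q=\|\nabla_\y G\|$. Then $\|\nabla_\y\Psi-\nabla_\y G\|\le\|\x-\x'\|\le p/2$. As a minimum of $\mu$-strongly concave functions, $\Psi(\cdot,\bc)$ is $\mu$-strongly concave. Hence
\[
\cE\le\tfrac14p^2+\tfrac\kappa2(q+p/2)^2\le\kappa(p^2+q^2).
\]
Finally, $\nabla_\z\cE=\bg+(\mathbf 0,2\nabla_\y G-2\nabla_\y\Psi)$, and the second summand has norm at most $p$. This gives $\langle\nabla_\z\cE,\bg\rangle\ge p^2+q^2-pq\ge\frac12\|\bg\|^2$ and the last inequality.
\end{proof}

To a state $(\z,\bc,\bv)$ we attach its \emph{error} and its \emph{residual},
\begin{equation}\label{eq:state}
\be=\bv-\nabla_\x F(\z),\qquad \br=\big(\bv+3(\x-\bc),\,-\nabla_\y F(\z)\big)=\bg(\z,\bc-\be/3).
\end{equation}
Lemma~\ref{lem:pot} at the shifted center $\bc-\be/3$, together with the Lipschitz bound on $\hat\x$, gives
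\begin{equation}\label{eq:S1}
\cE(\z,\bc-\be/3)\le\kappa\|\br\|^2,\qquad \|\x-\hat\x(\bc)\|^2\le4\kappa\|\br\|^2+\|\be\|^2.
\end{equation}
The definition of $P$ gives, for every $\bc$,
\begin{equation}\label{eq:S2}
\tfrac32\|\hat\x(\bc)-\bc\|^2\le P(\bc)-\Phi_*\le\Delta+\tfrac32\|\bc-\x_0\|^2.
\end{equation}

\begin{lemma}\label{lem:run}
Fix the inputs of Algorithm~\ref{alg:run}, with $\beta\in\{0,\beta_*\}$, and let $\be'=\bu-\nabla_\y F(\z)$. Put $\Gamma=\cE(\z,\bc-\be/3)$ if $\beta=0$, and $\Gamma=V(\z,\bc-\be/3)$ otherwise. With $C_0=2^{17}$, the output state, marked by $+$, satisfies
\begin{gather}
\E\big[\|\br^+\|^2+\|\be^+-\be\|^2+\beta\|\x^+-\bc^+\|^2\big]\le C_0\Big(\frac\Gamma S+\|\be'\|^2+\beta\|\be\|^2\Big),\label{eq:run}\\
\E\|\bc^+-\bc\|^2\le\beta^2S^2\,\E\|\x^+-\bc^+\|^2.\label{eq:travel}
\end{gather}
The call uses $O(S\min\{S,\sqrt N\})$ gradient evaluations.
\end{lemma}
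\begin{proof}
For a sequence $\mathbf a^t$, write $[\mathbf a]=\frac1S\sum_{t<S}\E\|\mathbf a^t\|^2$. Define
\begin{gather*}
\tilde\bc^t=\bc^t-\be/3,\qquad \bg^t=\bg(\z^t,\tilde\bc^t),\qquad \bq^t=\x^t-\bc^t,\\
\bd^t=(\z^t-\z^{t+1})/\eta,\qquad \bdel^t=(\bv^t,\bu^t)-\nabla F(\z^t)-(\be,\be').
\end{gather*}
Then $\bd^t=\bg^t+(\bdel_\x^t,-\bdel_\y^t-\be')$. If $b$ divides $t$, then $\bdel^t=0$. Otherwise $\bdel^t-\bdel^{t-1}$ has conditional mean zero and conditional second moment at most $\eta^2\|\bd^{t-1}\|^2/b$. Each increment affects fewer than $b$ indices, so $[\bdel]\le\eta^2[\bd]$. Together with $[\bd]\le3([\bg]+[\bdel]+\|\be'\|^2)$, this yields
\begin{equation}\label{eq:noise}
[\bd]\le4([\bg]+\|\be'\|^2),\qquad [\bdel]\le4\eta^2([\bg]+\|\be'\|^2).
\end{equation}

All derivatives below are taken at $(\z^t,\tilde\bc^t)$. By Lemma~\ref{lem:pot},
\[
\langle\nabla_\z V,\bd^t\rangle\ge\tfrac12\|\bg^t\|^2-2\|\bg^t\|\|\bd^t-\bg^t\|\ge\tfrac14\|\bg^t\|^2-8\|\bdel^t\|^2-8\|\be'\|^2.
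\]
Next, $\nabla_\bc V+3\bq^t=\nabla_\bc\cE+3(\x^t-\hat\x(\tilde\bc^t))-\be$. Since $\cE$ is nonnegative and $64$-smooth, $\|\nabla_\bc\cE\|^2\le128\cE$. Therefore $\|\nabla_\bc V+3\bq^t\|^2\le438\kappa\|\bg^t\|^2+3\|\be\|^2$, and
\[
\langle\nabla_\bc V,\bq^t\rangle\le-2\|\bq^t\|^2+110\kappa\|\bg^t\|^2+\|\be\|^2.
\]
Let $V^t=V(\z^t,\tilde\bc^t)$. We have $110\kappa\beta\le\eta/16$ and $32\beta\le1$, so the smoothness of $V$ gives
\[
V^{t+1}-V^t\le-\tfrac{3\eta}{16}\|\bg^t\|^2-\beta\|\bq^t\|^2+8\eta\|\bdel^t\|^2+32\eta^2\|\bd^t\|^2+8\eta\|\be'\|^2+\beta\|\be\|^2.
\]
We average over $t$ and use Eq.~(\ref{eq:noise}) with $32\eta^2+128\eta\le1/16$ to obtain
\[
\tfrac\eta8[\bg]+\beta[\bq]\le\frac{V^0-\E V^S}{S}+9\eta\|\be'\|^2+\beta\|\be\|^2.
\]
Here $V^0-\E V^S\le\Gamma$, because $V\ge0$, $\cE\ge0$, and the term $P$ is constant when $\beta=0$.

If the output index is $t$, then $\be^+-\be=\bdel_\x^t$ and $\br^+=\bg^t+(\bdel_\x^t,\mathbf 0)$. The left side of Eq.~(\ref{eq:run}) is thus at most $2[\bg]+3[\bdel]+\beta[\bq]\le3[\bg]+\beta[\bq]+\|\be'\|^2$. Since $24/\eta\le C_0$, Eq.~(\ref{eq:run}) follows. Eq.~(\ref{eq:travel}) is the Cauchy--Schwarz inequality for $\bc^t-\bc=\beta\sum_{l<t}\bq^l$. Full gradients occur only if $b=\lceil\sqrt N\rceil<S$, so the cost is at most $4bS$.
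\end{proof}

We apply Lemma~\ref{lem:run} conditionally on everything that precedes a call. Put $\alpha_j=2^j\epsilon^2/\kappa^2$.

\begin{lemma}\label{lem:anchor}
If $C_1\ge11C_0$, then
\[
\E\|\y_a-\y_0^*\|^2\le\epsilon^2,\qquad \E\|\bv_a-\nabla_\x F(\z_a)\|^2\le\epsilon^2,\qquad \E\|\bu_a-\nabla_\y F(\z_a)\|^2\le3\alpha_0/C_1.
\]
\end{lemma}
\begin{proof}
The losses $(\x,\y)\mapsto f_i(\x_0,\y)$ satisfy Assumptions~\ref{as:smooth} and~\ref{as:concave}, and their primal function is constant. For them, Algorithm~\ref{alg:run} keeps $\x=\bc=\x_0$ and $\bv=0$, and $\|\br\|=\|\nabla_\y F(\x_0,\y)\|$. Strong concavity gives $\|\y-\y_0^*\|\le\kappa\|\br\|$. By smoothness, the variance of $\nabla_\y f_i(\x_0,\y)$ is then at most
\begin{equation}\label{eq:var0}
(\sigma_y+\|\y-\y_0\|)^2\le3(\sigma_y^2+D^2+\kappa^2\|\br\|^2).
\end{equation}
The same bound holds for $\nabla_\x f_i(\x_0,\y)$ with $\sigma_x$ in place of $\sigma_y$.

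Suppose $\gamma=\E\|\br\|^2\le2\alpha_j$ before level $j$. This is true for $j=J_0$, since $D^2\le\alpha_{J_0}$. The batch size is at least $C_1((\sigma_y^2+D^2)/\alpha_j+\kappa^2)$, so $\E\|\be'\|^2\le3(\alpha_j+\gamma)/C_1$. Eqs.~(\ref{eq:S1}) and~(\ref{eq:run}) give
\[
\E\|\br^+\|^2\le C_0(4\gamma+3\alpha_j)/C_1\le\alpha_j.
\]
By induction, $\E\|\br\|^2\le\alpha_0$ after level $0$, which proves the first claim. The other two follow from Eq.~(\ref{eq:var0}), because $M\epsilon^2\ge\sigma_x^2+\kappa^2(\sigma_y^2+D^2+\epsilon^2)$.
\end{proof}

The next lemma is the only step of the upper bound that needs concavity of the individual workers.

\begin{lemma}\label{lem:block}
For any $\z$, let $H(\z)=\Delta+\|\x-\x_0\|^2+\|\nabla_\x F(\z)\|^2+\kappa\|\nabla_\y F(\z)\|^2$. Then
\[
\Phi(\x_0)-F(\x_0,\y)\le H(\z),\qquad \|\y-\y_0^*\|^2\le2\kappa H(\z).
\]
For a random block $\mathcal B$, the variance of $\nabla_\y f_{\mathcal B}(\z)-\nabla_\y f_{\mathcal B}(\z_a)$ is at most $9H(\z)+3\|\y_a-\y_0^*\|^2$.
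\end{lemma}
\begin{proof}
Smoothness in $\x$ and strong concavity in $\y$ give
\[
F(\x_0,\y)\ge F(\z)-\tfrac12\|\nabla_\x F(\z)\|^2-\|\x-\x_0\|^2,\qquad F(\z)\ge\Phi(\x)-\tfrac\kappa2\|\nabla_\y F(\z)\|^2.
\]
Since $\Phi(\x)\ge\Phi(\x_0)-\Delta$, the first claim follows. Strong concavity of $F(\x_0,\cdot)$ then gives the second.

If $n>\kappa$, the variance is at most $\|\z-\z_a\|^2/\kappa\le5H(\z)+2\|\y_a-\y_0^*\|^2$. If $n\le\kappa$, consider the convex $1$-smooth functions $\phi_k=-f^{(k)}(\x_0,\cdot)$. They satisfy
\[
\|\nabla\phi_k(\y)-\nabla\phi_k(\y_0^*)\|^2\le2\big(\phi_k(\y)-\phi_k(\y_0^*)-\langle\nabla\phi_k(\y_0^*),\y-\y_0^*\rangle\big).
\]
The linear terms cancel when we average over $k$. The average of the right side is thus $2(\Phi(\x_0)-F(\x_0,\y))\le2H(\z)$. Now split the gradient difference along $\z$, $(\x_0,\y)$, $(\x_0,\y_0^*)$, $\z_a$. Its second moment is at most $3\big(H(\z)+2H(\z)+\|\y_a-\y_0^*\|^2\big)$.
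\end{proof}

For a state, $\nabla_\x F(\z)=\br_\x-\be-3(\x-\bc)$. Eqs.~(\ref{eq:S1}) and~(\ref{eq:S2}) therefore imply
\[
H(\z)\lesssim\Delta+\|\bc-\x_0\|^2+\|\be\|^2+\kappa\|\br\|^2.
\]
Blocks are unbiased, $B_j\ge C_1(T^2\epsilon^2/\alpha_j+\kappa)$, and $\epsilon^2\le\Delta\le T^2\epsilon^2$. By Lemmas~\ref{lem:anchor} and~\ref{lem:block}, every state of Algorithm~\ref{alg:main} after the anchor satisfies
\begin{equation}\label{eq:est}
\E\|U_j(\z)-\nabla_\y F(\z)\|^2\le\frac{C_2}{C_1}\Big[\alpha_j\Big(1+\frac{\E\|\bc-\x_0\|^2+\E\|\be\|^2}{T^2\epsilon^2}\Big)+\E\|\br\|^2\Big],
\end{equation}
where the universal constant $C_2$ does not depend on the choice of $C_1\ge11C_0$. We now fix $C_1=C_0(11+40C_2)$.

\begin{lemma}\label{lem:refine}
Let $A\ge1$. Suppose a refinement starts from a state with $\E\|\br\|^2\le A\epsilon^2$, $\E\|\be\|^2\le A\epsilon^2$ and $\E\|\bc-\x_0\|^2\le AT^2\epsilon^2$. Then $\bc$ does not change, and after level $j$ we have $\E\|\br\|^2\le A\alpha_j$ and $\E\|\be\|^2\le36A\epsilon^2$.
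\end{lemma}
\begin{proof}
Note that $\epsilon^2\le\alpha_J\le2\epsilon^2$. Assume inductively that $\E\|\br\|^2\le2A\alpha_j$ and $\E\|\be\|^2\le36A\epsilon^2$ before level $j$. The bracket in Eq.~(\ref{eq:est}) is then at most $40A\alpha_j$. By Eqs.~(\ref{eq:S1}) and~(\ref{eq:run}),
\[
\E\|\br^+\|^2+\E\|\be^+-\be\|^2\le\frac{C_0(2+40C_2)}{C_1}A\alpha_j\le A\alpha_j.
\]
Summing the changes of $\be$ over the levels completed so far, by Minkowski's inequality,
\[
(\E\|\be^+\|^2)^{1/2}\le\sqrt A\Big(\epsilon+\sum_{l=j}^J\sqrt{\alpha_l}\Big)\le6\sqrt A\,\epsilon.
\]
This closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The pass with $\beta=0$.} By Eq.~(\ref{eq:S2}), $\|\hat\x(\x_0)-\x_0\|^2\le\Delta$. At $\hat\z(\x_0)$ we have $\nabla_\x F=3(\x_0-\hat\x(\x_0))$ and $\nabla_\y F=0$, so $H(\hat\z(\x_0))\le11\Delta$. Lemmas~\ref{lem:anchor} and~\ref{lem:block} now give $\E\|\z_a-\hat\z(\x_0)\|^2\lesssim\kappa\Delta$. The function $\cE$ is $64$-smooth and attains its minimum $0$ at $(\hat\z(\x_0),\x_0)$. Hence the first long run has
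\[
\E\Gamma\le32\,\E\big[\|\z_a-\hat\z(\x_0)\|^2+\|\be\|^2/9\big]\lesssim\kappa\Delta.
\]
Its dual estimate is $\bu_a$ or exact, and $S\ge\kappa T$. By Eq.~(\ref{eq:run}), its output has $\E\|\br\|^2+\E\|\be\|^2\lesssim\epsilon^2$ and $\bc=\x_0$. Lemma~\ref{lem:refine} and Eq.~(\ref{eq:est}) then show, with a factor $\kappa$ to spare in the first two bounds, that the second long run starts with
\begin{equation}\label{eq:mid}
\E\|\br\|^2\lesssim\epsilon^2/\kappa,\qquad \E\|\be'\|^2\lesssim\epsilon^2/\kappa,\qquad \E\|\be\|^2\lesssim\epsilon^2.
\end{equation}

\emph{The pass with $\beta=\beta_*$.} By Eqs.~(\ref{eq:S1}), (\ref{eq:S2}) and~(\ref{eq:mid}),
\[
\E\Gamma\le\kappa\E\|\br\|^2+\Delta+\tfrac16\E\|\be\|^2\lesssim\Delta.
\]
The right side of Eq.~(\ref{eq:run}) thus has expectation $O(\epsilon^2/\kappa)$. Using also Eq.~(\ref{eq:travel}), the output of the long run satisfies
\[
\E\|\br\|^2\lesssim\epsilon^2/\kappa,\qquad \E\|\be\|^2+\E\|\x-\bc\|^2\lesssim\epsilon^2,\qquad \E\|\bc-\x_0\|^2\lesssim T^2\epsilon^2.
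\]
Eq.~(\ref{eq:S1}) then gives
\begin{equation}\label{eq:moreau}
\E\|\nabla P(\bc)\|^2=9\,\E\|\hat\x(\bc)-\bc\|^2\lesssim\epsilon^2.
\end{equation}
By Lemma~\ref{lem:refine}, the last refinement keeps $\bc$ and ends with $\E\|\br\|^2\lesssim\epsilon^2/\kappa^2$ and $\E\|\be\|^2\lesssim\epsilon^2$. Eqs.~(\ref{eq:S1}) and~(\ref{eq:moreau}) give $\E\|\x-\bc\|^2\lesssim\epsilon^2$ for the final state. Moreover,
\[
\|\y-\y^*(\x)\|\le\kappa\|\br\|,\qquad \|\nabla\Phi(\x)\|\le\|\br\|+\|\be\|+3\|\x-\bc\|+\|\y-\y^*(\x)\|.
\]
The left side of Eq.~(\ref{eq:goal}) is therefore $O(\epsilon^2)$. Scaling $\epsilon$ by a universal constant proves Eq.~(\ref{eq:goal}).

\emph{Sample complexity.} There are $O(\Lambda)$ levels. An estimate of level $j$ costs $O(\min\{N,2^{-j}M+\kappa^2\})$, and the anchor costs $O(\min\{N,M\})$. Each short run costs $O(\min\{\kappa^2,\sqrt N\kappa\})$, and each long run costs $O(\min\{\kappa^2T^2,\sqrt N\kappa T\})$. Since $T\ge\log_2(2\kappa)$, we have $\Lambda\le T+2D/\epsilon$, and so $\kappa(T+\Lambda)\le4\sqrt M$. The total is thus bounded, up to a constant, by each of
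\[
M+\kappa^2\Lambda+\kappa^2T^2\lesssim M,\qquad \sum_{j\ge0}\sqrt{2^{-j}NM}+\sqrt N\kappa(T+\Lambda)\lesssim\sqrt{NM},\qquad N\Lambda+\sqrt N\kappa(T+\Lambda).
\]
The second bound uses $\min\{N,B\}\le\sqrt{NB}$. All sampling is symmetric in the workers, which gives the $1/K$ share.

\emph{Communication complexity.} The method forms $O(\kappa(T+\Lambda))$ network sums, and the number of rounds for each is at most twice the diameter. We bound the diameter by the argument of \cite{cfm}. A scaled Chebyshev polynomial $\pi$ of degree $O(\log(2K)/\sqrt{1-\lambda})$ has $\pi(1)=1$ and $|\pi|<1/K$ on $[-\lambda,\lambda]$. All entries of $\pi(W)$ are then positive, so the diameter is at most the degree of $\pi$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:moreau}]
When $\sigma_x=\sigma_y=D=0$, take $\z_a=\z_0$. One sample gives the exact gradient there, and we use it in the first long run. Stop the first refinement after level $j_0=\lfloor\log_2\kappa\rfloor$, use $U_{j_0}$ in the second long run, and return its center $\bc$. Since $\alpha_{j_0}\le\epsilon^2/\kappa$, Eq.~(\ref{eq:mid}) still holds, and so does Eq.~(\ref{eq:moreau}). The cost is $O(2^{-j_0}\chi\kappa^2T^2+\kappa^2\Lambda+\kappa^2T^2)=O(\kappa^2T^2)$.
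\end{proof}

\subsection{Lower Bound}
Consider $m$ \emph{classes}, each consisting of $g$ \emph{groups} of $s$ signs $\xi_i\in\{\pm1\}$, where $s$ is a perfect square. Let $\delta\in(0,1/2]$, and draw $\tau$ uniformly from $\{\pm1\}^m$. Given $\tau$, the groups are independent. A group in class $j$ first draws a label $\zeta\in\{\pm1\}$ with mean $\tau_j\delta$. It then draws its signs uniformly among those with sum $\zeta\sqrt s$.

Let $\bar\zeta_j$ be the mean label of class $j$. We call the class \emph{typical} if $|\bar\zeta_j-\tau_j\delta|\le\delta/2$. If $\delta\ge8/\sqrt g$, Chebyshev's inequality shows that a class is typical with probability at least $15/16$.

The next lemma is an instance of Assouad's method \cite{tsybakov}. Each group is a gap-majority gadget, whose relation to noisy queries is studied in \cite{bb}. We give a direct proof.

\begin{lemma}\label{lem:signs}
If a randomized adaptive algorithm reads at most $ms/(120\delta^2)$ signs, then its estimate of $\tau$ has at least $m/4$ wrong coordinates in expectation.
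\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and never repeats a read. We strengthen its oracle: the first $\lfloor s/16\rfloor$ reads in a group are \emph{ordinary}, and the next read reveals the whole group. Let $\mathbb P_\tau$ be the law of the transcript, let $\tau^j$ be $\tau$ with coordinate $j$ flipped, and let $Q_j$ be the number of reads in class $j$.

A transcript only fixes the values of certain signs, so the groups remain independent given $\tau$ and the transcript. A read outside class $j$ has the same conditional law under $\tau$ and $\tau^j$. For an unrevealed group in class $j$, the posterior log-odds of its label under $\tau$ and $\tau^j$ differ by $2\log\frac{1+\delta}{1-\delta}\le5\delta$. The second derivative of $\log(1+e^u)$ is at most $1/4$. Hence the two posteriors differ by at most $5\delta/4$ in probability and by at most $25\delta^2/8$ in KL divergence.

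Given the label and the transcript, the unread signs of a group have a law that does not depend on $\tau$. A revealing read thus contributes at most $25\delta^2/8$ to the divergence, and class $j$ has at most $16Q_j/s$ such reads.

Ordinary reads occur only if $s\ge16$. Each sign value then appears at least $3s/8$ times in the group, and fewer than $s/16$ signs have been read. Under either label, the probability of seeing $+1$ lies in $[1/4,3/4]$, and the two labels change it by at most $\sqrt s/(15s/16)$. The predictive probabilities under $\tau$ and $\tau^j$ therefore differ by at most $4\delta/(3\sqrt s)$. By the bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws, an ordinary read contributes at most $10\delta^2/s$.

The chain rule gives $\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau^j})\le60\delta^2\,\E[Q_j\mid\tau]/s$. By the inequalities of Pinsker and Jensen,
\[
\frac1m\sum_{j=1}^m\E_\tau\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau^j})\le\Big(\frac{30\delta^2}{ms}\,\E\sum_jQ_j\Big)^{1/2}\le\frac12.
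\]
Coordinate $j$ is wrong with probability at least $\frac12(1-\E_\tau\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau^j}))$. Summing over $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use three families of instances, all started at $\z_0=0$. In each family, $f_i$ depends on the hidden signs only through $\xi_i$, so reading a sample reveals at most one sign. We use the convention $\operatorname{sign}(0)=1$. On every admissible instance, Markov's inequality shows that the output satisfies
\begin{equation}\label{eq:good}
\|\nabla\Phi(\x)\|\le4\epsilon
\end{equation}
with probability at least $15/16$.

\medskip\noindent\textbf{The term $\chi\kappa^2T^2$.}
Let $m=\min\{\lfloor\kappa\rfloor,\lfloor N/512\rfloor\}$, and let $s$ be the largest perfect square not exceeding $\min\{n,\kappa/8,N/(512m)\}$. This minimum is at least $1$, and $s$ is at least a quarter of it. Thus
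\begin{equation}\label{eq:ms}
ms\gtrsim\min\{m\chi,N\}\gtrsim\min\{\kappa\chi,N\}.
\end{equation}
Form $\lfloor n/s\rfloor$ disjoint groups of $s$ samples inside each worker. There are at least $N/(2s)\ge256m$ groups. Assign $g=\lfloor K\lfloor n/s\rfloor/m\rfloor$ of them to each class in a fixed way. Then $g\ge256$, and the fraction $\rho=gs/N$ of samples in one class lies in $[\frac1{4m},\frac1m]$. Draw the signs as above, with
\[
\delta=\max\Big\{\frac{4\cdot10^5}{\sqrt\kappa\,T},\ \frac8{\sqrt g}\Big\}\le\frac12.
\]

Write $\x=(x_1,\bp)$ and $\y=(y_1,\bq)$, with $\bp,\bq\in\mathbb R^m$. Put $t=y_1/\sqrt s$, $\omega=\sqrt{m/\kappa}\le1$ and $R=T\epsilon/20$. Define $h$ by $h(0)=0$ and $h'(u)=\min\{0,-10\epsilon+(u-R)_+/8\}$. Then $\inf h=-\Delta/2-400\epsilon^2\ge-\Delta$. A sample that belongs to no class has the loss
\[
f_0=h(x_1)+\tfrac18\big[\langle\bp,\bq\rangle-(t-x_1)^2\big]-\tfrac\mu2\|\bq\|^2,
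\]
and a sample $i$ in class $j$ has the loss
\[
f_i=f_0+\tfrac18\big[\omega\xi_iy_1q_j-\tfrac12\omega^2q_j^2\big].
\]

\emph{Every realization is admissible.} The function $f_0$ is the sum of a $\frac58$-smooth function of $(x_1,y_1)$ and a $\frac14$-smooth function of $(\bp,\bq)$, so it is $\frac58$-smooth. The difference $f_i-f_0$ is $\frac14$-smooth. This proves Assumption~\ref{as:smooth}. For a group of class $j$ with label $\zeta$, the average loss is quadratic in $\y$, with second-order part
\[
-\frac{y_1^2}{16s}-\frac1{16}(t-\zeta\omega q_j)^2-\frac\mu2\|\bq\|^2.
\]
This is $\mu$-strongly concave because $s\le\kappa/8$, and so is $f_0$. Groups lie inside workers, so Assumption~\ref{as:concave} holds.

The global objective is
\[
F=h(x_1)+\tfrac18\big[\langle\bp+t\bth,\bq\rangle-(t-x_1)^2\big]-\tfrac{\mu'}2\|\bq\|^2,\qquad \theta_j=\omega\rho\bar\zeta_j,\quad \mu'=\mu+\tfrac18\omega^2\rho\le\tfrac98\mu,
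\]
and $\|\bth\|\le1$. Since $F(0,\cdot)$ is a negative definite quadratic form, $\y^*(0)=0$ and $\Phi(0)=0$. Taking $t=x_1$ and $\bq=0$ gives $\Phi(\x)\ge h(x_1)\ge-\Delta$. All sample gradients at the origin equal $(-10\epsilon,0,\dots,0)$. Thus Assumption~\ref{as:init} holds with $\sigma_x=\sigma_y=D=0$.

\emph{A stationary point reveals most of $\tau$.} At $\y=\y^*(\x)$ we have
\[
2(t-x_1)=\langle\bth,\bq\rangle,\qquad \bp+t\bth=8\mu'\bq,\qquad \nabla\Phi(\x)=\big(h'(x_1)+\tfrac14(t-x_1),\ \tfrac18\bq\big).
\]
Suppose Eq.~(\ref{eq:good}) holds. Then $\|\bq\|\le32\epsilon$, $|t-x_1|\le16\epsilon$ and $|h'(x_1)|\le8\epsilon$. The last inequality forces $x_1>R$. Consequently,
\begin{equation}\label{eq:decode}
t\ge T\epsilon/40,\qquad \|\bp+t\bth\|\le288\epsilon/\kappa.
\end{equation}
Estimate $\tau_j$ by $-\operatorname{sign}(p_j)$. If class $j$ is typical and this estimate is wrong, then $\tau_jp_j\ge0$, and
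\[
|p_j+t\theta_j|\ge t\tau_j\theta_j\ge\frac{T\epsilon}{40}\cdot\sqrt{\frac m\kappa}\cdot\frac1{4m}\cdot\frac\delta2\ge\frac{1250\,\epsilon}{\kappa\sqrt m}.
\]
By Eq.~(\ref{eq:decode}), at most $(288/1250)^2m\le m/16$ classes are of this kind. Atypical classes and the failure of Eq.~(\ref{eq:good}) each add at most $m/16$ errors in expectation. The total is below $m/4$, so Lemma~\ref{lem:signs} gives
\[
Q>\frac{ms}{120\delta^2}\gtrsim\min\{ms\,\kappa T^2,\ msg\}\gtrsim\min\{\chi\kappa^2T^2,\ N\},
\]
where the last step uses Eq.~(\ref{eq:ms}) and $msg\ge N/4$.

\medskip
In the remaining two families, $x$ and $y$ are scalars, $m=s=1$ and $g=N$. Let $\bar\xi$ be the mean sign. We will show that a typical instance is admissible, and that Eq.~(\ref{eq:good}) then forces $\operatorname{sign}(x)=-\tau$. On other instances we stop the algorithm after $Q$ reads and guess arbitrarily. The error probability is then at most $1/8$, so Lemma~\ref{lem:signs} gives $Q>1/(120\delta^2)$.

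\medskip\noindent\textbf{The term $\kappa^2(\sigma_y^2+D^2)/\epsilon^2$.}
Assume $D\ge240\epsilon$. Put $\Sigma=\sigma_y+D/16$, $\delta=\max\{40\mu\epsilon/\Sigma,8/\sqrt N\}\le1/2$ and $a=40\mu\epsilon/(\Sigma\delta)\le1$. Let $\psi$ be a convex function with $\psi'(y)=\min\{y_+,D/4\}$, and set
\[
f_i=\tfrac14x\big(y-\tfrac D2\big)-\tfrac\mu2\big(y-\tfrac D2\big)^2+\tfrac D{16}y-\tfrac14\psi(y)+a\xi_i\big(\sigma_yy+\tfrac14\psi(y)\big).
\]
Every $f_i$ is $1$-smooth and $\mu$-strongly concave in $y$. The two variances at the origin are $0$ and at most $\sigma_y^2$. For $y\ge D/4$,
\[
\partial_yF=\tfrac x4-\mu\big(y-\tfrac D2\big)+a\Sigma\bar\xi.
\]
On a typical instance, $\tau a\Sigma\bar\xi\in[20\mu\epsilon,60\mu\epsilon]$. Thus $|y^*(0)-D/2|\le60\epsilon\le D/4$. Since $\Phi(x)\ge F(x,D/2)=F(0,D/2)$, the initial gap is at most $\frac\mu2(60\epsilon)^2\le\Delta$. The instance is therefore admissible.

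Now $\Phi'(x)=\frac14(y^*(x)-D/2)$. Eq.~(\ref{eq:good}) gives $|y^*(x)-D/2|\le16\epsilon$, and hence $|x/4+a\Sigma\bar\xi|\le16\mu\epsilon$. This forces $\operatorname{sign}(x)=-\tau$. We conclude that $Q\gtrsim\min\{N,\kappa^2(\sigma_y^2+D^2)/\epsilon^2\}$.

\medskip\noindent\textbf{The term $\sigma_x^2/\epsilon^2$.}
If $\sigma_x<20\epsilon$, this term is smaller than $\chi\kappa^2T^2$. Otherwise, put $\delta=\max\{10\epsilon/\sigma_x,8/\sqrt N\}\le1/2$ and $a=10\epsilon/(\sigma_x\delta)\le1$, and set
\[
f_i=\tfrac12x^2+a\sigma_x\xi_ix-\tfrac\mu2y^2.
\]
On a typical instance, $\tau a\sigma_x\bar\xi\in[5\epsilon,15\epsilon]$. The initial gap is then at most $113\epsilon^2\le\Delta$, and the instance is admissible. Eq.~(\ref{eq:good}) reads $|x+a\sigma_x\bar\xi|\le4\epsilon$, which forces $\operatorname{sign}(x)=-\tau$. Hence $Q\gtrsim\min\{N,\sigma_x^2/\epsilon^2\}$.

The largest of the three bounds is $\Omega(\min\{N,M\})$.
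\end{proof}

\end{document}
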